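\documentclass[letterpaper,12pt]{amsart}
\usepackage{amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\gr}{gr}

\begin{document}

\title[Neural toric ideals and the shape of place fields]{Neural toric ideals and the shape of place fields: worst-case degrees of generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An arrangement of $n$ place fields determines a neural code, and the integer relations among the codewords determine a toric ideal. Gross, Obatake, and Youngs proved that quadratics generate this ideal when the code is well-formed and $1$-inductively pierced. We find the worst-case degree when the piercing hypothesis is dropped. Over all well-formed diagrams of $n$ circles, the largest degree needed to generate the toric ideal is $n^{(1/4+o(1))n}$. For well-formed arrangements of $n$ balls in $\R^d$, with $d\ge2$ fixed, it is $n^{(1/2-1/(2d)+o(1))n}$. For well-formed diagrams of $n$ convex curves in the plane it is $n^{n/2}$ up to a factor exponential in $n$, as it is for arbitrary codes. The same worst-case estimates hold for reduced Gr\"obner bases and for Graver bases.
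\end{abstract}

\maketitle

\section{Introduction}

Place cells, discovered by O'Keefe and Dostrovsky \cite{OD71}, are neurons that respond to an animal's position. Each is active in a roughly convex region, its \emph{place field}. A family of place fields $U_1,\dots,U_n$ assigns to every position a \emph{codeword} in $\{0,1\}^n$, whose $i$th entry says whether the position lies in $U_i$. The codewords that occur form the \emph{neural code} $\C$ of the family. In the plane, the boundaries of the fields form an Euler diagram for $\C$.

Gross, Obatake, and Youngs \cite{GOY} asked how to tell from the algebra of a code whether its diagram can be drawn by the piercing algorithm of Stapleton \emph{et al.}\ \cite{SZHR11}. One of their tools was the canonical form of the neural ideal \cite{CIVY13}. The other was the \emph{toric ideal} $I_\C$, the kernel of
\[
\mathbb K[p_c\mid c\in\C^*]\longrightarrow \mathbb K[x_1,\dots,x_n],\qquad p_c\longmapsto\prod_{i\in\supp(c)}x_i,
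\]
where $\mathbb K$ is any field and $\C^*=\C\setminus\{0\}$. Let $\mu(\C)$ be the least $D\ge0$ such that polynomials of total degree at most $D$ generate $I_\C$. For well-formed codes, they showed that $I_\C=0$ exactly when $\C$ is $0$-inductively pierced, and that $\mu(\C)\le2$ when $\C$ is $1$-inductively pierced \cite[Theorems 4.1 and 4.5]{GOY}. They also found that a crossing of two curves gives a quadratic binomial in $I_\C$ and that a triple intersection gives a cubic one, and they proposed a Gr\"obner basis test for piercings.

Later work has mostly concerned special families. Curry, Jeffs, Youngs, and Zhao \cite{CJYZ} characterized inductively pierced codes by their canonical forms, and the Betti numbers of these codes are studied in \cite{GRSY}. On the toric side, Hoch, Muthiah, and Obatake \cite{HMO} examined the cubic binomials, and Lienkaemper \cite{Lie} conjectured that inductively pierced codes have quadratic Gr\"obner bases. Davis \cite{Dav} and Beer \emph{et al.}\ \cite{Beer} computed Gr\"obner bases for several families; for instance, the basis in \cite[Lemma 3.6]{Beer} has degree at most $n$. We know of no earlier lower bound on $\mu(\C)$ for well-formed codes that grows with $n$.

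Every $1$-inductively pierced code can be drawn with circles, and only two curves pass through any point of a well-formed diagram. One might therefore hope that a small degree bound holds for all well-formed diagrams of circles, each of which has only $O(n^2)$ codewords. Our main result, Theorem \ref{thm:balls}, shows that the worst case is
\[
\mu(\C)=n^{(1/4+o(1))n}.
\]
More generally, for balls in $\R^d$ with $d\ge 2$ fixed, the constant $1/4$ is replaced by
\[
\kappa_d=\frac12-\frac1{2d}.
\]
The canonical forms of our examples have degree at most $d+2$, so the two ideals of \cite{GOY} can behave very differently on the same code. Theorem \ref{thm:convex} shows that for well-formed diagrams of arbitrary convex curves the constant is $1/2$, the same as for codes with no geometric restriction.

The upper bounds follow quickly from known results, and our contribution is the lower bounds. Their closest precedent is the construction by Alon and V\~u \cite{AV97}, extending work of H\aa stad \cite{Has94}, of unrestricted $0/1$ matrices whose inverses have entries of size $n^{(1/2+o(1))n}$. We use these matrices for convex curves, but by our upper bound nothing so extreme can occur for balls. The number $\kappa_d$ is familiar as the exponent in the discrepancy of halfspaces \cite{Ale90,Mat95}, and Chazelle \cite{Cha98} showed that point--halfplane incidence matrices can have many large singular values. Large minors alone do not force generators of large degree, however. The minors may share a large common factor, and the other zones of the diagram may allow a long relation to be broken into short ones. Most of our work goes into these two problems. For the second we pass to a face of the code, a device used in \cite{OHH00} and in the work of De Loera and Onn on three-way tables \cite{DO06}.

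Section \ref{sec:defs} fixes terminology and states the results that we quote. Section \ref{sec:config} explains how to encode linear equations in a well-formed arrangement of balls, and Section \ref{sec:balls} uses this to prove the main theorem. Section \ref{sec:convex}, which is independent of Sections \ref{sec:config} and \ref{sec:balls}, treats convex curves. Section \ref{sec:conclusion} collects the results and lists what remains open.

\section{Definitions and Notation}\label{sec:defs}

Throughout, $d\ge2$ is fixed, and constants, including those implied by $O(\cdot)$, depend only on $d$. Logarithms are to base $2$. For a vector $u$ indexed by a finite set $P$, and any set $S$, we write $u(S)=\sum_{q\in P\cap S}u_q$.

\subsection{Well-formed diagrams and canonical forms}

The \emph{zone} of a codeword is the set of points having that codeword. Following \cite{SZHR11,GOY}, a diagram of $n$ distinctly labeled simple closed curves is \emph{well-formed} if the curves meet transversally in finitely many points, no point is on three curves, and every zone is connected. It is \emph{convex} if the interior of each curve is convex. We call an arrangement of open balls in $\R^d$ \emph{well-formed} if the boundary spheres through any point have linearly independent normals there and every zone is connected. For $d=2$ this is a well-formed diagram of circles.

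When smooth boundaries meet transversally in this way, the points of a zone that lie on no boundary are dense in that zone. We may then ignore boundary points, both in listing codewords and in proving that zones are connected.

For disjoint $\sigma,\tau\subseteq[n]$, the \emph{pseudo-monomial} $\prod_{i\in\sigma}x_i\prod_{j\in\tau}(1-x_j)$ lies in the neural ideal $J_\C$ exactly when no codeword is $1$ on $\sigma$ and $0$ on $\tau$. The \emph{canonical form} $CF(J_\C)$ consists of the pseudo-monomials in $J_\C$ that are minimal under divisibility \cite{CIVY13}.

\subsection{Degrees in toric ideals}

A binomial $p^a-p^b\in I_\C$ is \emph{primitive} if there is no other nonzero binomial $p^{a'}-p^{b'}\in I_\C$ with $p^{a'}\mid p^a$ and $p^{b'}\mid p^b$. The primitive binomials form the \emph{Graver basis}, and we write $\gr(\C)$ for their largest degree (zero if there are none). Every reduced Gr\"obner basis consists of primitive binomials \cite[Lemma 4.6]{Stu96}, so its largest degree lies between $\mu(\C)$ and $\gr(\C)$. We will bound $\gr(\C)$ from above and $\mu(\C)$ from below.

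\begin{thm}[{\cite[Theorem 4.7]{Stu96}}]\label{thm:sturmfels}
Suppose that the matrix whose columns are the $N$ words of $\C^*$ has rank $r$, and that its $r\times r$ minors are at most $\Delta$ in absolute value. Then $\gr(\C)\le(r+1)(N-r)\Delta$.
\end{thm}

\begin{defn}
A \emph{face} of $\C$ is a set $\E=\{c\in\C^*\mid f(c)=0\}$, where $f$ is a linear form that is nonnegative on $\C$. Its \emph{lattice} is $L(\E)=\{u\in\Z^\E\mid\sum_c u_c\,c=0\}$.
\end{defn}

The next lemma is a form of the standard fact that degree bounds for toric ideals pass to faces \cite{OHH00}.

\begin{lemma}\label{lem:face}
Let $\E$ be a face of $\C$ and let $\cS\subseteq\E$. If $\{u(\cS)\mid u\in L(\E)\}=D\Z$ with $D\ge1$, then $\mu(\C)\ge D$.
\end{lemma}

\begin{proof}
Suppose that $\mu(\C)<D$. Each element of $I_\C$ is a linear combination of binomials in $I_\C$ formed from its own monomials, so $I_\C$ is generated by binomials $p^a-p^b$ of degree less than $D$. Let $\psi$ be the homomorphism to $\mathbb K[\zeta]$ that sends $p_c$ to $\zeta$ for $c\in\cS$, to $1$ for $c\in\E\setminus\cS$, and to $0$ otherwise.

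For each generator we have $\sum a_cf(c)=\sum b_cf(c)$. If this number is positive, $\psi$ kills both monomials. If it is zero, then $a$ and $b$ are supported on $\E$ and $a-b\in L(\E)$. In that case $a(\cS)$ and $b(\cS)$ are congruent modulo $D$ and lie in $[0,D)$, so they are equal. Hence $\psi(I_\C)=0$. But a vector $u\in L(\E)$ with $u(\cS)=D$ gives a binomial of $I_\C$ that $\psi$ does not kill.
\end{proof}

\subsection{Results used in the proofs}

The \emph{mixed discriminant} $\mathsf D(T_1,\dots,T_k)$ of real symmetric $k\times k$ matrices is the coefficient of $t_1\cdots t_k$ in $\det(\sum t_iT_i)$. It is multilinear, and it is nonnegative on positive semidefinite matrices, so it is monotone on them. For vectors $h_i$ we have $\mathsf D(h_1h_1^T,\dots,h_kh_k^T)=\det(h_1,\dots,h_k)^2$. See \cite[Section 2]{Gur06} for these facts.

\begin{thm}[Gurvits {\cite[Theorem 4.1]{Gur06}}]\label{thm:gurvits}
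If $T_1,\dots,T_k$ are positive semidefinite, have trace $1$, and sum to the $k\times k$ identity, then $\mathsf D(T_1,\dots,T_k)\ge k!/k^k$.
\end{thm}

\begin{thm}[Iwaniec \cite{Iwa78}]\label{thm:iwaniec}
There is an absolute constant $C$ such that, for any set of at most $w$ primes, $w\ge2$, every interval of length $C(w\log w)^2$ contains an integer divisible by none of them.
\end{thm}

By the Chinese remainder theorem, one may equally well avoid any one prescribed residue class for each of the primes.

\begin{thm}[Haussler \cite{Hau95}; see {\cite[Section 5.3]{Mat99}} for this form]\label{thm:packing}
Suppose that a subset of $\{0,1\}^r$ has $O(s^d)$ distinct restrictions to any $s$ coordinates, for $1\le s\le r$. If its elements have pairwise Hamming distance at least $\delta$, where $1\le\delta\le r$, then it has $O((r/\delta)^d)$ elements.
\end{thm}

\begin{thm}[Alon and V\~u \cite{AV97}]\label{thm:alonvu}
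For every $h$ there is an invertible $h\times h$ matrix with entries in $\{0,1\}$ whose inverse has an entry of absolute value at least $h^{h/2}2^{-O(h)}$.
\end{thm}

\section{Linear Equations and Arrangements of Balls}\label{sec:config}

In this section we construct arrangements of balls in which a prescribed set of points marks the zones of a face. The hyperplanes that single out these points add equations to the lattice of the face, and our definitions keep track of those equations.

\begin{defn}
A \emph{frame} for a nonempty finite set $P\subset\R^d$ is a finite set $\F$ of hyperplanes such that exactly $d+1$ of them pass through each point of $P$, while those through any other point have linearly independent normals.

A \emph{configuration} $X=(P,\F,\HH)$ consists of such a set and frame, together with a finite list $\HH$ of open halfspaces whose boundaries miss $P$. Its \emph{size} is $|X|=2|\F|+|\HH|$. Its \emph{lattice} $L(X)$ is the set of $u\in\Z^P$ such that $u(P)=0$, and $u(H)=0$ whenever $H$ belongs to $\HH$ or is one of the two open sides of a member of $\F$.
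\end{defn}

These equations imply $u(F)=0$ for $F\in\F$. Note also that the $d+1$ members of $\F$ through $q\in P$ meet only in $q$, since their intersection is an affine subspace contained in $P$.

\begin{ex}[Grids and hexagons]\label{ex:hexagon}
For finite sets $Y_0,\dots,Y_d\subset\R$, take the hyperplanes $z_i=a$ for $a\in Y_i$, $1\le i\le d$, and $z_1+\dots+z_d=a$ for $a\in Y_0$. Any $d$ of these $d+1$ directions are independent, so we obtain a frame for
\[
\{z\in Y_1\times\dots\times Y_d\mid z_1+\dots+z_d\in Y_0\}.
\]
In particular, the grid $\{0,\dots,m-1\}^d$ has a frame with at most $2dm$ members.

Now take $Y_1=Y_2=\{0,1,3\}$, $Y_0=\{1,3,4\}$, $Y_i=\{0\}$ for $i\ge3$, and $\HH=\emptyset$. We call this configuration the \emph{hexagon}. Its six points correspond to the permutations $(z_1,z_2,4-z_1-z_2)$ of $(0,1,3)$. The nine hyperplanes from $Y_0,Y_1,Y_2$ cut out the nine pairs that differ by a transposition. Hence the lattice of the hexagon is generated by the vector of signs of the permutations.
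\end{ex}

\begin{lemma}\label{lem:union}
Let $\F_1,\F_2$ be frames for $P_1,P_2$. For generic $w\in\R^d$, the sets $P_1$ and $P_2+w$ are disjoint, and $\F_1\cup(\F_2+w)$ is a frame for their union.
\end{lemma}

\begin{proof}
A \emph{flat} of a frame is a nonempty intersection of one or more of its members. For $w$ outside finitely many proper affine subspaces, a flat of $\F_1$ meets a flat of $\F_2+w$ only if their direction spaces together span $\R^d$. Suppose that $z$ lies on members of both frames, and take the smallest flat of each through $z$. Both flats are proper, so neither is a point. Thus $z\notin P_1\cup(P_2+w)$, and the normals at $z$ from each frame are independent. The spans of these two sets of normals meet trivially, so all the normals at $z$ are independent. At other points there is nothing to check.
\end{proof}

\begin{prop}\label{prop:realize}
Let $X=(P,\F,\HH)$ be a configuration and let $n\ge|X|+d+2$. There is a well-formed arrangement of $n$ balls in $\R^d$ whose code $\C$ has a face $\E$, with a bijection $P\to\E$ that identifies $L(X)$ with $L(\E)$. Moreover, every element of $CF(J_\C)$ has degree at most $d+2$.
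\end{prop}

\begin{proof}
By adding to $\HH$ halfspaces that contain $P$, we may assume $n=|X|+d+2$. Let $K_0,\dots,K_d$ be open halfspaces whose intersection $K$ is a simplex containing $P$. For $F=\{\varphi=0\}\in\F$, put $F'=\{\varphi>-\epsilon\}$ and $F''=\{\varphi>\epsilon\}$, and call $F'\setminus F''$ the \emph{slab} of $F$. Together with $\HH$ and the $K_i$, this gives $n-1$ halfspaces. For small $\epsilon$, the set $F''\cap P$ is the part of $P$ on the positive side of $F$, and $P\setminus F'$ is the part on the negative side. So $L(X)$ is defined by $u(P)=0$ and the equations $u(H)=0$ for these $n-1$ halfspaces.

Around each $q\in P$ choose a closed ball $W_q\subset K$ that misses the boundaries of the members of $\HH$ and all members of $\F$ not through $q$. For small $\epsilon$ the following statements hold, and by compactness they continue to hold after any sufficiently small perturbation of the $n-1$ halfspaces.
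\begin{enumerate}[(a)]
\item $F''\cap K\subseteq F'$ for each $F\in\F$.
\item Each $q\in P$ lies in just the $d+1$ slabs of the members of $\F$ through $q$, and $W_q$ meets no boundary hyperplane other than those of these slabs.
\item A point of $K$ outside all the $W_q$ lies in at most $d$ slabs.
\end{enumerate}
Thus no point of $K$ lies in more than $d+1$ slabs, and a point of $K$ in $d+1$ slabs lies in the same halfspaces as exactly one $q\in P$.

To a halfspace $\{a\cdot z+b>0\}$ associate the open hemisphere $\{a\cdot z+bz_0>0\}$ of the unit sphere in $\R^{d+1}$. Perturb the halfspaces, without changing their intersections with $P$, so that any $d+1$ of the vectors $(a,b)$ are independent. The bounding great spheres then meet transversally. The points off these spheres with a given pattern of memberships form a connected set, namely the intersection of the unit sphere with an open convex cone. Using the same names for halfspaces and hemispheres, put
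\[
f=d+1-\sum_{F\in\F}(\one_{F'}-\one_{F''})+|\F|\sum_{i=0}^d(1-\one_{K_i}).
\]
The hemispheres $K_i$ intersect in the central projection of $K\times\{1\}$, and outside this set $f\ge d+1$. So $f\ge0$ on the sphere, with equality exactly on the patterns of the points of $P$.

Project stereographically from a point on none of the great spheres. They become spheres in $\R^d$, bounding open balls $U_1,\dots,U_{n-1}$. Let $U_n$ be a ball containing the closures of all the others. Its boundary splits the unbounded zone into two zones, which are connected since $d\ge2$. The arrangement is therefore well-formed. Its nonzero codewords are obtained from the patterns on the sphere by complementing a fixed set of coordinates and appending a $1$. Hence affine functions of the patterns correspond to linear functions on $\C^*$. It follows that $f$ defines a face $\E$ in bijection with $P$, and that $L(\E)=L(X)$.

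Finally, take a pseudo-monomial in $J_\C$. If it has the factor $1-x_n$, then it also has some factor $x_i$, since $0\in\C$, and $x_i(1-x_n)\in J_\C$. Otherwise, its factors with index less than $n$ specify open halfspaces of $\R^{d+1}$ with empty intersection. By Helly's theorem, at most $d+2$ of them already have empty intersection, and the product of the corresponding factors lies in $J_\C$.
\end{proof}

\begin{ex}
In the plane the hexagon has size $18$. Apply Proposition \ref{prop:realize}, and then Lemma \ref{lem:face} with $\cS$ the three even permutations. This gives a well-formed diagram of $22$ circles whose toric ideal is not generated by quadratics.
\end{ex}

We next show that sparse equations can be added to a configuration cheaply. The \emph{length} of a system of homogeneous linear equations over $\Z$ is the sum of $1+\log|a|$ over its nonzero coefficients $a$.

\begin{prop}\label{prop:wiring}
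Let $X=(P,\F,\HH)$ be a configuration. Consider a system of length $S\ge1$ in the unknowns $u_q$, $q\in P$, and one further unknown $y$. There is a configuration $X'$ with $|X'|\le|X|+O(S)$, having a point $q'$ such that
\[
\{u'_{q'}\mid u'\in L(X')\}=\{y\in\Z\mid (u,y)\text{ is a solution for some }u\in L(X)\}.
\]
\end{prop}

\begin{proof}
By the \emph{hyperplanes} of a configuration we mean the members of its frame and the boundaries of its halfspaces. After a generic linear change of coordinates, the points of $P$ have distinct \emph{heights} $z_d$, and the normal of each hyperplane of $X$ has nonzero first coordinate. Fix an affine copy of the hexagon with the same two properties, placed so that one point has positive height and five have negative height.

\emph{Step 1: Simplifying the system.} List $P$ as $q_1,\dots,q_N$ from highest to lowest. Put $\pi_j=u_{q_1}+\dots+u_{q_j}$ for $0\le j\le N$, and substitute $u_{q_j}=\pi_j-\pi_{j-1}$ in the system. Call an equation \emph{simple} if it says that a sum of one, two, or three unknowns, with repetition allowed, is zero. A simple equation can define a new unknown as $-a$ or as $-(a+b)$. By repeated doubling and adding, we can thus compute the left side of each equation and set it to zero, using $O(S)$ simple equations in all.

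Next, for each occurrence of an unknown $a$ in one of these simple equations, introduce a new unknown $a'$, called a \emph{copy}. Replace the occurrence by $a'$ and add the \emph{link} $a+a'=0$. The new system is equivalent to the old one, and it determines every new unknown as an integer linear form in $u$ and $y$.

\emph{Step 2: Drawing the system.} We give each unknown a \emph{site} in the $(z_1,z_d)$-plane. All the $\pi_j$ share the origin, every other unknown has its own site, and distinct sites have distinct first coordinates. We also give each equation a nonvertical line that contains the sites of its unknowns and no other site.

To do so, first place the unknowns that are not copies. For the equations other than links, choose distinct nonvertical lines that miss these sites. Then place the copies one at a time. Put a copy $a'$ of $a$ on the line of its equation, avoiding all other lines chosen so far, the vertical lines through earlier sites, and the lines joining the site of $a$ to other earlier sites. This excludes only finitely many points. Give the link $a+a'=0$ the line through its two sites.

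\emph{Step 3: Constructing $X'$.} Let $\rho>0$ be small. On the vertical line through the origin, mark the points whose heights are $\rho$ times those of $P$. On the vertical line through each other site, mark the six points whose heights relative to the site are $\rho$ times those of the hexagon. For each link $\pi_j+a'=0$, rotate its line about the site of $a'$ so that exactly $j$ of the marked points at the origin lie above it and the rest lie below. These rotations can be taken to tend to zero with $\rho$. Fix $\rho$ so small that, for each equation and each site not belonging to it, the marked points of that site lie strictly on one side of its line. To each equation associate the open halfspace of points of $\R^d$ whose projection to the plane lies above its line.

Now place $X$ at the origin and a hexagon at every other site, using at a site $s$ the affine map
\[
z\longmapsto s+(\epsilon^2z_1,\ \epsilon z_2,\dots,\epsilon z_{d-1},\ \rho z_d).
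\]
Call these configurations the \emph{pieces}. As $\epsilon\to0$, the points of the piece at $s$ tend to the marked points, and all of its hyperplanes tend to $\{z_1=s_1\}$. So for small $\epsilon$, the points of the pieces lie on the same sides of the equation halfspaces as the marked points, and no hyperplane of one piece meets the convex hull of the points of another. Both properties survive small translations of the pieces. By Lemma \ref{lem:union} we may therefore assume that their frames combine to a frame. Let $X'$ be the union of the pieces, with the equation halfspaces added. Then $|X'|\le|X|+O(S)$.

\emph{Step 4: Computing $L(X')$.} Let $u'\in L(X')$. The points of each hexagon are covered by three parallel members of its frame, and these contain no other points. So $u'$ sums to zero on each hexagon, and hence also on the piece $X$. Now consider any integer vector that sums to zero on every piece. A piece lying wholly inside or outside a halfspace contributes nothing to the equation of that halfspace. Thus the equations coming from a piece say precisely that the restriction to that piece lies in its own lattice.

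On a hexagon, this restriction is determined by its value at the highest point, which may be any integer. Regard that integer as the value of the unknown at the site. An equation halfspace receives this value from each hexagon whose site is on its line, and in the case of a link $\pi_j+a'=0$ it receives $\pi_j$ from $X$. So the equation halfspaces impose exactly the system from Step 1. Take $q'$ to be the highest point of the hexagon of $y$.
\end{proof}

\section{Toric Ideals of Circles and Balls}\label{sec:balls}

We can now turn to the main theorem. Recall that $\kappa_d=\frac12-\frac1{2d}$.

\begin{thm}\label{thm:balls}
For each $d\ge2$ there are constants $c,C>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item Some well-formed arrangement of $n$ balls in $\R^d$ has a code $\C$ with
\[
\mu(\C)\ge\Big(\frac{cn}{\log^2n}\Big)^{\kappa_dn}
\]
and with all elements of $CF(J_\C)$ of degree at most $d+2$.
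\item The code $\C$ of any $n$ open balls in $\R^d$ satisfies $\gr(\C)\le(Cn)^{\kappa_dn}$.
\end{enumerate}
\end{thm}

Part (1) rests on three lemmas. The first gives a $k\times k$ incidence matrix $A$ with large determinant, between a grid and halfspaces whose slopes lie in prescribed intervals. The second uses the slopes to join $t$ copies of $A$ in a chain, with no extra halfspaces at the joints. The third connects the two ends of the chain by sparse equations, in such a way that almost all of $|\det A|^t$ appears in a single primitive vector. We will take $k$ near $n/\log^2n$, so that the frames and the sparse equations use only $O(n/\log n)$ balls.

Let $m\ge2$, let $k=m^d$, and let $G=\{0,\dots,m-1\}^d$. The proof of the first lemma combines a Fourier estimate of the kind used in discrepancy theory \cite{BC87} with Theorem \ref{thm:gurvits}.

\begin{lemma}\label{lem:det}
There are halfspaces $H_i=\{z\mid\omega_i\cdot z>\tau_i\}$, $i\in[k]$, whose boundaries miss $G$, such that
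\begin{enumerate}
\item the first two coordinates of $\omega_i$ are $\xi_i$ and $-s_i\xi_i$, where $\xi_i>0$ and $\frac{i-1}k<s_i<\frac ik$;
\item the matrix $A=(\one_{H_i}(g))_{i\in[k],\,g\in G}$ satisfies $(\det A)^2\ge(c_0k^{1-1/d})^k$, for a constant $c_0>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\in[k]$ let
\[
\Omega_i=\Big\{(\xi,-s\xi,\omega')\ \Big|\ 0<|\xi|<1,\ \ \tfrac{i-1}k<s<\tfrac ik,\ \ \omega'\in(-\tfrac12,\tfrac12)^{d-2}\Big\}.
\]
These sets are disjoint, have volume $1/k$, and satisfy $\Omega_i=-\Omega_i$ and $\Omega_i\subseteq\rho\Omega_i$ for $\rho\ge1$. Up to a null set, their union is a fundamental domain for $\Z^d$. Indeed, in the first two coordinates it consists of the triangle $\{0<\xi<1,\ -\xi<\eta<0\}$ and its negative, and translating the latter by $(1,-1)$ completes a unit square.

For $u\in\R^G$ put $\hat u(\omega)=\sum_gu_g\exp(2\pi\sqrt{-1}\,\omega\cdot g)$. Define real symmetric matrices $T_i$ by $u^TT_iu=\int_{\Omega_i}|\hat u|^2$. They are positive semidefinite, their diagonal entries are $1/k$, and their sum is the identity by Parseval's formula. So Theorem \ref{thm:gurvits} applies to them.

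Choose the $H_i$ independently at random, with $\omega_i$ uniform in the half of $\Omega_i$ where $\xi>0$, and with $\tau_i$ independently uniform in $[-dm,dm]$. Then (1) holds, and almost surely the boundaries miss $G$.

Fix $u\in\R^G$ and $\omega\in\Omega_i$, and let $\varphi(\tau)=u(\{z\mid\omega\cdot z>\tau\})$. The function
\[
\varphi(\tau)-\varphi(\tau+\tfrac14)=\sum_gu_g\,\one_{[\omega\cdot g-1/4,\ \omega\cdot g)}(\tau)
\]
is supported in $[-dm+1,dm-1]$, so its squared $L^2$ norm is at most $4\int_{-dm}^{dm}\varphi^2$. Its Fourier transform at $\rho$ has absolute value $|\hat u(\rho\omega)|\,|\sin(\pi\rho/4)/(\pi\rho)|$, and the second factor is at least $1/(2\pi)$ for $1\le\rho\le2$. By Plancherel's theorem,
\[
\int_{-dm}^{dm}\varphi(\tau)^2\,d\tau\ \ge\ \frac1{16\pi^2}\int_1^2|\hat u(\rho\omega)|^2\,d\rho.
\]
Since $|\hat u|$ is even, for $1\le\rho\le2$ we have
\[
\mathbb E\,|\hat u(\rho\omega_i)|^2=k\rho^{-d}\int_{\rho\Omega_i}|\hat u|^2\ \ge\ k2^{-d}\,u^TT_iu.
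\]
Therefore $\mathbb E\,u(H_i)^2\ge\gamma\,u^TT_iu$, where $\gamma=k/(2^{d+5}\pi^2dm)$. In other words, if $h_i\in\{0,1\}^G$ is the incidence vector of $H_i$, then $\mathbb E\,h_ih_i^T-\gamma T_i$ is positive semidefinite. By independence and the properties of the mixed discriminant,
\[
\mathbb E(\det A)^2=\mathsf D(\mathbb E\,h_1h_1^T,\dots,\mathbb E\,h_kh_k^T)\ge\gamma^k\,\frac{k!}{k^k}\ge(\gamma/e)^k.
\]
As $k/m=k^{1-1/d}$, statement (2) holds with positive probability.
\end{proof}

The affine function
\[
\nu(z)=1+z_1+m(m-1-z_2)+\sum_{j=3}^dm^{j-1}z_j
\]
maps $G$ bijectively to $[k]$. We use it to number the points of $G$, and hence the columns of $A$. Let $V$ be the $k\times k$ matrix with $V_{il}=1$ for $l\ge i$ and $V_{il}=0$ otherwise.

\begin{lemma}\label{lem:chain}
For each $t\ge0$ there are disjoint affine copies $P_0,\dots,P_t$ of $G$, and lists $\HH_1,\dots,\HH_t$ of $k$ open halfspaces each, with no point on any boundary, such that the incidence matrix of $\HH_j$ with $P_l$ is $A$ if $l=j$, is $V$ if $l=j-1$, and is zero otherwise.
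\end{lemma}

\begin{proof}
Let $v=(m,1,0,\dots,0)$, and note that the linear part of $\nu$ vanishes on $v$. We use induction on $t$, with two additional requirements:
\begin{enumerate}[(a)]
\item $P_t=G$, and $\nu<0$ on $P_0\cup\dots\cup P_{t-1}$;
\item every halfspace in the lists has the form $\{\omega\cdot z>\tau\}$ with $\omega\cdot v>0$.
\end{enumerate}
The case $t=0$ is trivial. To pass from $t$ to $t+1$, move all the points and halfspaces by the invertible affine map
\[
\Phi(z)=\big(R\nu(z)/k,\ R+\epsilon z_2,\ \epsilon z_3,\dots,\epsilon z_d\big),
\]
and then add $P_{t+1}=G$ and $\HH_{t+1}=(H_1,\dots,H_k)$. We choose $R$ large, and then $\epsilon>0$ small in terms of $R$.

Let $z$ be an old point and put $\sigma=\nu(z)/k\le1$. As $\epsilon\to0$, the point $\Phi(z)$ tends to $R(\sigma,1,0,\dots,0)$, whose inner product with $\omega_i$ is $R\xi_i(\sigma-s_i)$. Since $k\sigma$ is an integer or negative, $\sigma\ne s_i$. So $\Phi(z)$ is off the boundary of $H_i$, and lies in $H_i$ exactly when $\sigma>s_i$. For $z\in P_t$ this means $\nu(z)\ge i$, which gives the block $V$. For the earlier points it never happens, by (a). Also $\nu(\Phi(z))$ tends to $R(\sigma-m)+\nu(0)<0$. This proves (a) for $t+1$, and shows that $P_{t+1}$ is disjoint from the other sets.

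Now let $H=\{\omega\cdot z>\tau\}$ be an old halfspace and let $g\in G$. Let $w_g$ be the vector in the kernel of the linear part of $\nu$ that agrees with $g$ in coordinates $2,\dots,d$. Solving $\Phi(z)=g$ shows that $\epsilon\,\Phi^{-1}(g)\to w_g-Rv$ as $\epsilon\to0$. For large $R$ we have $\omega\cdot(w_g-Rv)<0$ by (b), so $\omega\cdot\Phi^{-1}(g)\to-\infty$. Thus the closure of $\Phi(H)$ misses $P_{t+1}$.

It remains to check (b). The linear part of $\Phi^{-1}$ sends $v$ to $v/\epsilon+(km/R,0,\dots,0)$, whose inner product with $\omega$ is positive for small $\epsilon$. This gives (b) for $\Phi(H)$. For the new halfspaces, $\omega_i\cdot v=\xi_i(m-s_i)>0$.
\end{proof}

Each step in the next proof is an instance of the modular extended gcd problem studied by Storjohann \cite{Sto97}, and the use of Theorem \ref{thm:iwaniec} to find small solutions of that problem is standard. An empty minor equals $1$.

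\begin{lemma}\label{lem:gcd}
Let $n$ be sufficiently large and let $0\le r<k\le n$. Let $B$ be a nonsingular $k\times k$ integer matrix with entries at most $2^n$ in absolute value, whose leading $r\times r$ minor $\delta$ is nonzero. There are integers $\alpha_j,\beta_j\in[-n^5,n^5]$, for $r<j\le k$, with the following property. Form $B'$ by appending a zero column to $B$ and adding $\alpha_j$ to entry $(j,j)$ and $\beta_j$ to entry $(j,j+1)$. Then the integer kernel of $B'$ is generated by one vector, and its last coordinate has absolute value at least $|\det B|/|\delta|$.
\end{lemma}

\begin{proof}
We first claim the following. If $a,b,e$ are integers with $a\ne0$ and $0<|b|\le2^{2n^2}$, then each of the intervals $[0,n^5]$ and $[-n^5,0]$ contains an integer $\alpha$ such that
\[
\alpha a+e\ne0\qquad\text{and}\qquad\gcd(\alpha a+e,b)\mid\gcd(a,b).
\]
After dividing by $\gcd(a,b,e)$, it suffices to make $\alpha a+e$ nonzero and coprime to $b$. Each prime factor of $b$ then excludes at most one residue class of $\alpha$, and there are at most $2n^2$ such primes. By Theorem \ref{thm:iwaniec}, each interval contains at least two integers that avoid these classes. At most one of them has $\alpha a+e=0$, which proves the claim.

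For parameters in $[-n^5,n^5]$, all minors of $B'$ have absolute value at most $(n(2^n+n^5))^n\le2^{2n^2}$. For $r\le j\le k$, consider two minors on the first $j$ rows of $B'$: let $a_j$ use the columns $[j]$, and let $b_j$ use the columns $[j+1]\setminus\{r+1\}$. Then $a_r=b_r=\delta$. We choose the parameters in the order $\alpha_{r+1},\beta_{r+1},\alpha_{r+2},\dots,\beta_k$. For $j>r$, expansion along row $j$ gives
\[
a_j=\alpha_ja_{j-1}+e_j,\qquad b_j=\beta_jb_{j-1}+e_j',
\]
where $e_j$ depends only on the parameters before $\alpha_j$, and $e_j'$ only on those before $\beta_j$. By two uses of the claim we can arrange that $a_j,b_j\ne0$ and
\[
\gcd(a_j,b_j)\ \mid\ \gcd(a_j,b_{j-1})\ \mid\ \gcd(a_{j-1},b_{j-1}).
\]
Hence $\gcd(a_k,b_k)$ divides $\delta$.

We are still free to choose the sign of each parameter. Set the parameters not yet chosen to zero. Then $a_k$ is an affine function of the current parameter, so on one of the two intervals its absolute value is at least its absolute value at zero. Always using that interval, we finish with $|a_k|\ge|\det B|$.

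So $B'$ has rank $k$, and its integer kernel is generated by the vector of signed maximal minors divided by their greatest common divisor. That divisor divides $\delta$, and the last of the minors is $\pm a_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:balls}]
(1) Put $m=\lfloor(n/\log^2n)^{1/d}\rfloor$ and $k=m^d$, so that
\[
\frac n{2\log^2n}\le k\le\frac n{\log^2n}
\]
for large $n$. Let $1\le t\le2\log^2n$; we fix its value below. Take the points and halfspaces of Lemma \ref{lem:chain}. By Example \ref{ex:hexagon}, each $P_j$ has a frame with at most $2dm$ members. Small translations of the $P_j$ do not change the incidences, so Lemma \ref{lem:union} gives a configuration $X$ of size at most $tk+4dm(t+1)$.

For an integer vector $u$ on the points of $X$, let $u^{(j)}$ be its restriction to $P_j$, and let $w=u^{(t)}$. The equations from $\HH_j$ read $Vu^{(j-1)}+Au^{(j)}=0$. Each row of $V^{-1}A$ is a row of $A$ or a difference of two rows, so its entries lie in $\{0,\pm1\}$. The integer solutions of these equations are therefore given by $u^{(j)}=(-V^{-1}A)^{t-j}w$, with $w\in\Z^k$ arbitrary. In particular, $u^{(0)}=Mw$ for an integer matrix $M$ with $|\det M|=|\det A|^t$ and with entries at most $k^t$ in absolute value.

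The remaining equations of $L(X)$ become equations in $w$, with integer coefficients at most $(t+1)k^{t+1}\le2^n$ in absolute value. Write a maximal independent subset of them as $Ew=0$. Then $L(X)$ is parametrized by the integer kernel of $E$, and the number $r$ of rows of $E$ satisfies
\[
r\le4dm(t+1)+1<k.
\]
Renumber the coordinates of $w$, and with them the columns of $E$ and $M$, so that the leading $r\times r$ minor $\delta$ of $E$ is nonzero.

For an $r$-subset $J\subseteq[k]$, let $\Delta_J$ be the minor of $EM^{-1}$ on the columns $J$. The Cauchy--Binet formula for $E=(EM^{-1})M$ gives $\delta=\sum_J\Delta_J\det M_{J,[r]}$. Since $|\det M_{J,[r]}|\le r!\,k^{tr}$, some $J$ has $|\Delta_J|\ge|\delta|\,k^{-(t+1)r}$. Let $B$ consist of the rows of $E$, followed by the rows of $M$ with index outside $J$. Then $\det(BM^{-1})=\pm\Delta_J$. Also $(t+1)r\log k=O(\sqrt n\log^5n)$, which is less than $n$ for large $n$. Therefore
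\begin{equation}\label{eq:det}
\frac{|\det B|}{|\delta|}\ \ge\ 2^{-n}\,|\det A|^t .
\end{equation}

Apply Lemma \ref{lem:gcd} to $B$, and consider the system $B'\binom wy=0$. Its first $r$ equations are $Ew=0$. Writing $w_{k+1}=y$, each of the others has the form
\begin{equation}\label{eq:close}
u^{(0)}_i+\alpha_jw_j+\beta_jw_{j+1}=0.
\end{equation}
As a system in $u$ and $y$, the equations \eqref{eq:close} have length $O(k\log n)$. The values of $y$ in their integer solutions with $u\in L(X)$ form a group $D\Z$, where $D\ge|\det B|/|\delta|$. By Proposition \ref{prop:wiring}, there is a configuration $X'$ in whose lattice one coordinate takes exactly the values in $D\Z$, and
\[
|X'|+d+2\ \le\ tk+O(mt+k\log n)\ \le\ tk+C_1n/\log n,
\]
where the constant $C_1$ does not depend on $t$.

Now fix $t=\lfloor(n-C_1n/\log n)/k\rfloor$. This lies in the permitted range, and $tk=n-O(n/\log n)$. Proposition \ref{prop:realize} gives a well-formed arrangement of $n$ balls whose canonical form has degree at most $d+2$, and Lemma \ref{lem:face} gives $\mu(\C)\ge D$ for its code. By \eqref{eq:det} and Lemma \ref{lem:det},
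\[
\log D\ \ge\ \kappa_d\,tk\log k-O(n)\ \ge\ \kappa_d\,n\log\frac n{\log^2n}-O(n),
\]
which proves (1).

(2) The code of any $s$ open balls has $O(s^d)$ words. To see this, choose one point for each word, and shrink the balls slightly so that the chosen points keep their words and lie on no boundary. Then use the fact that $s$ spheres cut $\R^d$ into $O(s^d)$ regions.

Consider a nonsingular $r\times r$ submatrix of the matrix of codewords. By Theorem \ref{thm:packing}, any $i\ge2$ of its columns include two at Hamming distance $O(r/i^{1/d})$. We now argue as in the construction of spanning trees with low crossing number \cite{CW89}. Start with all the columns. As long as at least two remain, take a closest pair, subtract one column from the other, and set the altered column aside. This does not change the determinant. The column set aside when $i$ remain has squared length $O(r/i^{1/d})$, and the last column has squared length at most $r$. By Hadamard's inequality, the square of the determinant is at most
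\[
\prod_{i=1}^r\frac{C_2r}{i^{1/d}}\le(eC_2\,r^{1-1/d})^r\le(eC_2\,n^{1-1/d})^n
\]
for a constant $C_2\ge1$. Since $|\C|=O(n^d)$, the result follows from Theorem \ref{thm:sturmfels}.
\end{proof}

\section{Toric Ideals of Convex Diagrams}\label{sec:convex}

We now return to the plane and allow arbitrary convex place fields.

\begin{thm}\label{thm:convex}
There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item Some well-formed convex diagram of $n$ curves has a code $\C$ with $\mu(\C)\ge(cn)^{n/2}$.
\item Every code $\C$ on $n$ neurons satisfies $\gr(\C)\le(Cn)^{n/2}$.
\end{enumerate}
\end{thm}

For the proof we run a thin bundle of curves through the zones of a Venn diagram with $O(\log n)$ curves. The Venn diagram is a version of the one of Edwards \cite{Edw89}, and the first lemma is in the spirit of the convex drawings of monotone diagrams in \cite{BGR99}.

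\begin{defn}
A \emph{sweep} is a cyclic sequence of linear orders on a finite set of labels, in which consecutive orders differ by a swap of two adjacent labels. The positions in the sequence are \emph{times}. Orders are read from top to bottom, and their initial segments are \emph{top sets}. A sweep is \emph{connected} if, for every set of labels, the times at which it is a top set form a cyclic interval, possibly empty or everything.
\end{defn}

\begin{lemma}\label{lem:sweep}
The top sets of a connected sweep are the supports of the codewords of a well-formed convex diagram.
\end{lemma}

\begin{proof}
Place the times in order around the circle of angles $\theta$. Choose smooth periodic functions $f_i(\theta)$ that have the prescribed order at each time, and whose only coincidence between consecutive times is one transversal crossing of the swapped pair. For small $\epsilon>0$, the polar curves of radius $1+\epsilon f_i(\theta)$ have positive curvature and so bound convex sets. They cross transversally and have no triple points.

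At angle $\theta$, the points off the curves whose codeword has support $Z$ form an interval. This interval is nonempty exactly when $f_i(\theta)>f_j(\theta)$ for all $i\in Z$ and $j\notin Z$. The set of such $\theta$ is nonempty exactly when $Z$ is a top set at some time, and it is connected because the sweep is. Hence every zone is connected.
\end{proof}

Fix a label $e$ in a sweep. A \emph{phase} is a maximal interval of times on which the set of labels above $e$ is constant. We call $e$ a \emph{guide} if there are at least two phases and distinct phases have distinct sets above $e$.

We can replace a guide by a \emph{block} of labels, as follows. At each old time, the block occupies consecutive positions in place of $e$. A label that used to be swapped with $e$ now makes a \emph{passage} through the block, one swap at a time, while the internal order of the block stays fixed. At one time in each phase, we insert a sequence of adjacent swaps inside the block, in which no pair is swapped twice. These sequences are arbitrary, except that the block must return to its initial order after a full cycle.

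\begin{lemma}\label{lem:block}
Replacing a guide of a connected sweep by a block gives a connected sweep.
\end{lemma}

\begin{proof}
Consider a set $Z\cup Y$, where $Y$ lies in the block and $Z$ is disjoint from it. Suppose first that $Y$ is empty or the whole block, and let $Z'$ be $Z$ or $Z\cup\{e\}$, respectively. At a new time arising from an old time, $Z\cup Y$ is a top set exactly when $Z'$ was. In the middle of a passage, it is a top set exactly when $Z'$ was one both before and after the old swap. So its times form a cyclic interval.

Otherwise, $Z\cup Y$ can be a top set only in the phase in which the set above $e$ is $Z$, if there is one, and in the passages at the two ends of that phase. Within the phase, each condition ``$i$ is above $j$'' on labels of the block holds on an interval, because the pair is swapped at most once. So $Y$ is a top set of the block on an interval of the phase. In an adjacent passage, $Z\cup Y$ is a top set only if it is one at that end of the phase. In that case, as we move away from the phase, it stays a top set until the passing label first moves into or out of the first $|Z\cup Y|$ positions, and it does not become one again during the passage. So again the times form an interval.
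\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Part (2) follows from Theorem \ref{thm:sturmfels}, since $|\C|\le2^n$ and Hadamard's inequality bounds every minor by $n^{n/2}$.

For (1), let $r$ be the least integer with $2^r>4n$, and put $h=n-r-3$. By Theorem \ref{thm:alonvu}, there is an invertible $h\times h$ matrix $A$ with entries in $\{0,1\}$ and with $|(A^{-1})_{ab}|\ge h^{h/2}2^{-O(h)}\ge(cn)^{n/2}$ for some $a,b$. Let $c_1,\dots,c_h$ be the columns of $A$, and let $c_{h+1}$ be the $b$th unit vector. Put $c_l=0$ for $h+1<l\le2^{r-1}$.

Start with the sweep consisting of the two orders on labels $\lambda_1$ and $e$. It is connected, and $e$ is a guide. For $i=2,\dots,r$, replace $e$ by the block $\{\lambda_i,e\}$ and swap these two labels once in each phase. This is allowed because the number of phases is even. Each phase splits in two, according to whether $\lambda_i$ is above $e$, so $e$ remains a guide. By Lemma \ref{lem:block} we obtain a connected sweep with $2^r$ phases. The sets $Z_1,\dots,Z_{2^r}$ above $e$ in successive phases are all the subsets of $\{\lambda_1,\dots,\lambda_r\}$.

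Now replace $e$ by the block $[h]\cup\{e^-,e^+\}$. For $l\in[2^{r-1}]$, let $O_l$ be an order of the block that lists $\supp(c_l)$, then $e^-$, then $e^+$, and then the rest of $[h]$. Put $O_0=O_{2^{r-1}}$. In phase $2l-1$, go from $O_{l-1}$ to $O_l$ by a shortest sequence of adjacent swaps, and then swap $e^-$ with $e^+$. No pair is swapped twice, since a shortest sequence swaps just the pairs on which the two orders disagree, once each. In phase $2l$, swap $e^-$ and $e^+$ back. Finally, add a label $\lambda_0$ that stays on top at all times. The result is a connected sweep on $n$ labels. Let $\C$ be the code given by Lemma \ref{lem:sweep}.

The linear form $c\mapsto c_{\lambda_0}-c_{e^+}+c_{e^-}$ is nonnegative on $\C$. Its face $\E$ consists of the codewords that contain $e^+$ but not $e^-$. By construction their supports are
\[
\{\lambda_0,e^+\}\cup Z_j\cup\supp(c_{\lceil j/2\rceil}),\qquad 1\le j\le2^r.
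\]
So $L(\E)$ consists of the $u\in\Z^{2^r}$ with
\[
\sum_ju_j=0,\qquad\sum_ju_j\one_{Z_j}=0,\qquad\sum_{l=1}^{h+1}(u_{2l-1}+u_{2l})\,c_l=0.
\]
Put $y=u_{2h+1}+u_{2h+2}$. The last equation gives $u_{2a-1}+u_{2a}=-(A^{-1})_{ab}\,y$.

There is a vector in $L(\E)$ with $y\ne0$. Indeed, first choose rational $u_1,\dots,u_{2h+2}$ satisfying the last equation with $y=1$. The vectors $\one_{Z_j}$ with $j>2h+2$ make up more than half of $\{0,1\}^r$, so they lie in no affine hyperplane. We can therefore solve the first two equations with rational values of the remaining $u_j$, and then clear denominators.

Thus the values of $u_{2a-1}+u_{2a}$ on $L(\E)$ form a group $D\Z$ with $D\ge|(A^{-1})_{ab}|$, and Lemma \ref{lem:face} completes the proof.
\end{proof}

\section{Conclusion: The limits of degree bounds}\label{sec:conclusion}

We set out to see how much of the quadratic bound of \cite{GOY} survives when a diagram is well-formed but need not be $1$-inductively pierced. Theorems \ref{thm:balls} and \ref{thm:convex} give the following answer.

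\begin{thm}[Summary of results]
As $n\to\infty$, the largest value of $\mu(\C)$ is
\begin{enumerate}
\item $n^{(1/4+o(1))n}$ for well-formed diagrams of $n$ circles;
\item $n^{(1/2-1/(2d)+o(1))n}$ for well-formed arrangements of $n$ balls in $\R^d$, with $d\ge2$ fixed;
\item $n^{(1/2+o(1))n}$ for well-formed convex diagrams of $n$ curves in the plane.
\end{enumerate}
The same holds with $\mu(\C)$ replaced by $\gr(\C)$, or by the largest degree in a reduced Gr\"obner basis of $I_\C$, however the term order is chosen for each code.
\end{thm}

In particular, a well-formed diagram of circles can have a canonical form of degree at most four while every Gr\"obner basis of its toric ideal has degree at least $n^{(1/4-o(1))n}$. This does not decide \cite[Conjecture 4.9]{GOY}, which asks only that some term order separate degree two from higher degrees.

Two questions remain. First, the bounds in Theorem \ref{thm:balls} differ by a factor $(\log n)^{O(n)}$, which comes from dividing the construction into about $\log^2n$ stages. We do not know whether it can be reduced to $2^{O(n)}$. Second, the place fields in our examples overlap heavily, and we have no control of their radii. It would be interesting to find the worst-case degree for congruent circles, and for diagrams in which boundedly many neurons fire at once.

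\end{document}
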